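# A Pigeonhole Proof of the Convergence of Affine Scaling under Nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof that the affine scaling algorithm, with full steps to the boundary of the inscribed ellipsoid, converges to an optimal solution of a linear program. The program is assumed to have an interior point, an optimal solution, a nonzero objective, a constraint matrix of full column rank and nondegenerate extreme points. The optimal set may be unbounded. The steps have only finitely many sign patterns, and one price vector bounds all the steps that share a pattern. This observation replaces the uniform bound on weighted projections used in earlier proofs.

## 1. Introduction

Affine scaling was introduced by Dikin [4] and rediscovered, after Karmarkar's work [7], by Barnes [2] and by Vanderbei, Meketon and Freedman [16]. Dikin [5] proved convergence under primal nondegeneracy, and Vanderbei and Lagarias [15] gave a detailed account of his argument. Birge and Rosa [3] proved the corresponding theorem for full steps in the inequality form, which is the theorem treated here. Nondegeneracy can be dropped if the step is 1/8 of the full step (Tsuchiya [13]) or a fixed fraction, at most 2/3, of the distance to the boundary (Tsuchiya and Muramatsu [14]). Neither result covers the full step.

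The main difficulty is to show that the iterates converge at all. This follows once the length of each step is bounded by a constant times its gain in the objective. That inequality appears in Tseng and Luo [12] and in the simplified proofs of Monteiro, Tsuchiya and Wang [8] and Saigal [10]; see also [1, Theorem 3.2]. The derivations known to us use Hoffman's error bound [6], a limiting argument by contradiction, or the uniform boundedness of weighted projections, which is usually proved by Cramer's rule and the Cauchy–Binet formula. Birge and Rosa use this last result twice, the second time after a change of basis and an analysis of the optimality conditions of the ellipsoidal subproblem.

We obtain the inequality in one line, by evaluating the current step with the price vector of an *earlier* iteration that had the same signs. The resulting proof needs no determinants, error bounds or convergent subsequences, and no a priori bound on the price vectors. The fact that positive diagonal scaling preserves signs was used by Stewart [11], together with compactness, to bound weighted projections; see also O'Leary [9]. The termination lemma and the final sign argument below are classical, and versions of both are in [3]. Our contribution is the proof of Lemma 2, which we have not seen elsewhere.

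## 2. The Problem and Affine Scaling

Let $A\in\mathbb R^{m\times n}$ have rows $a_1^T,\dots,a_m^T$. The problem is

$$\max\ c^Tx\quad\text{subject to}\quad Ax\le b. \tag{1}$$

The assumptions of [3] are as follows.

(A1) There is a point $x^0$ with $Ax^0<b$, the optimal value $z^*$ is attained, and $c\ne0$.

(A2) $A$ has rank $n$.

(A3) The optimal set is bounded.

(A4) Each extreme point of the feasible region is nondegenerate, that is, exactly $n$ constraints are active there.

We will not need A3. Under A2 and A4, *the rows active at any feasible point are linearly independent*. Indeed, the face on which these constraints are active is nonempty and contains no line, so it contains an extreme point. The rows active at that extreme point have rank $n$, are $n$ in number, and include the given rows.

The algorithm starts from any $x^0$ with $Ax^0<b$. We write $w^k=b-Ax^k$ for the slack vector and $W^k=\operatorname{diag}(w^k)$.

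**Affine Scaling Algorithm**

**Step 1. Search direction.** Form the positive definite matrix $H^k=A^T(W^k)^{-2}A$, and set

$$\delta_k=\sqrt{c^T(H^k)^{-1}c}>0,\qquad v^k=(H^k)^{-1}c/\delta_k .$$

**Step 2. Full step.** Set $x^{k+1}=x^k+v^k$.

**Step 3. Update.** Compute $w^{k+1}=w^k-Av^k$. Stop if one of its entries is zero. Otherwise return to Step 1 with $k+1$ in place of $k$.

The definitions give

$$c^Tv^k=\delta_k,\qquad \sum_{i=1}^m\left(\frac{a_i^Tv^k}{w_i^k}\right)^2=(v^k)^TH^kv^k=1. \tag{2}$$

In particular $|a_i^Tv^k|\le w_i^k$, so every iterate is feasible. Define the usual price vector $\pi^k=\delta_k(W^k)^{-2}Av^k$. It has three properties:

$$\sum_{i=1}^m\pi_i^ka_i=c, \tag{3}$$

$$\operatorname{sign}\pi_i^k=\operatorname{sign}a_i^Tv^k=\operatorname{sign}(w_i^k-w_i^{k+1}), \tag{4}$$

$$|\pi_i^k|\le\delta_k/w_i^k. \tag{5}$$

Here signs take values in $\{-1,0,1\}$. Equation (3) restates $\delta_kH^kv^k=c$. Properties (4) and (5) follow from $\pi_i^k=\delta_k\,a_i^Tv^k/(w_i^k)^2$ and $|a_i^Tv^k|\le w_i^k$.

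## 3. Proof of Convergence

**Theorem 1.** *Under A1, A2 and A4, the affine scaling algorithm either stops at an optimal solution of (1) or generates an infinite sequence that converges to an optimal solution of (1).*

Two lemmas precede the proof. Both assume only A1 and A2.

**Lemma 1.** *If the algorithm stops, its last iterate is optimal.*

**Proof:** Suppose $w_i^{k+1}=0$, so that $a_i^Tv^k=w_i^k$. The $i$th term of the sum in (2) is then 1, and the other terms vanish. By (3) and (4), $c=\pi_i^ka_i$ with $\pi_i^k>0$. Every feasible $x$ therefore satisfies $c^Tx\le\pi_i^kb_i=c^Tx^{k+1}$. ■

**Lemma 2.** *If the algorithm does not stop, then $\delta_k\to0$ and $\{x^k\}$ converges.*

**Proof:** Step $k$ raises the objective by $\delta_k$, so $\sum_k\delta_k\le z^*-c^Tx^0$. In particular $\delta_k\to0$.

For each $k$, let $j(k)$ be the first iteration $j$ at which $Av^j$ has the same sign pattern as $Av^k$. There are at most $3^m$ patterns, so only finitely many vectors $\pi^{j(k)}$ occur. Let $\varepsilon>0$ be the least absolute value of a nonzero entry of any of them. By (4), $\pi_i^{j(k)}$ has the same sign as $a_i^Tv^k$ for every $i$. Applying (3) at iteration $j(k)$ gives

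$$\delta_k=c^Tv^k=\sum_{i=1}^m\pi_i^{j(k)}\,a_i^Tv^k\ \ge\ \varepsilon\sum_{i=1}^m|a_i^Tv^k|. \tag{6}$$

Hence $\sum_k\|Ax^{k+1}-Ax^k\|_1<\infty$. Thus $\{Ax^k\}$ converges, and by A2 so does $\{x^k\}$. ■

**Proof of Theorem 1.** By Lemmas 1 and 2, we may assume that the sequence is infinite, that $\delta_k\to0$, and that $x^k$ tends to a feasible point $\bar x$. Let $I=\{i\mid a_i^T\bar x=b_i\}$.

For $i\notin I$, the slack $w_i^k$ has a positive limit, so $\pi_i^k\to0$ by (5). Then (3) gives $\sum_{i\in I}\pi_i^ka_i\to c$. The vectors $a_i$, $i\in I$, are linearly independent, so each of these coefficients has a limit $\bar\pi_i$, and $c=\sum_{i\in I}\bar\pi_ia_i$.

For $i\in I$, the slack $w_i^k$ is positive and tends to zero, so it decreases at infinitely many iterations. At those iterations $\pi_i^k>0$ by (4). Hence $\bar\pi_i\ge0$.

Every feasible $x$ now satisfies

$$c^Tx=\sum_{i\in I}\bar\pi_i\,a_i^Tx\ \le\ \sum_{i\in I}\bar\pi_ib_i=c^T\bar x,$$

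so $\bar x$ is optimal. □

**Remark 1.** The same proof, under the same assumptions, applies to steps $x^{k+1}=x^k+\alpha_kv^k$ with $\inf_k\alpha_k>0$ that keep the iterates interior. In that case $\sum_k\alpha_k\delta_k<\infty$, property (4) is unchanged, and (6) is multiplied by $\alpha_k$. This includes moving any fixed fraction $\gamma\in(0,1)$ of the distance to the boundary, since (2) then gives $\alpha_k\ge\gamma$.

**Remark 2.** The constant $\varepsilon$ in (6) depends on the run, which is enough for the theorem. To make it depend only on $A$ and $c$, as in the earlier literature, fix one price vector for each sign pattern that arises from some positive diagonal matrix $W$, and argue as before.

## References

[1] A. Barbara, "An affine scaling method using a class of differential barrier functions," arXiv:1705.07667, 2017.

[2] E. R. Barnes, "A variation on Karmarkar's algorithm for solving linear programming problems," *Mathematical Programming* 36 (1986) 174–182.

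[3] J. R. Birge and C. Rosa, "A simplified proof of the general convergence of affine scaling," Technical Report 91-7, Department of Industrial and Operations Engineering, University of Michigan, 1991.

[4] I. I. Dikin, "Iterative solution of problems of linear and quadratic programming," *Soviet Mathematics Doklady* 8 (1967) 674–675.

[5] I. I. Dikin, "On the speed of an iterative process," *Upravlyaemye Sistemy* 12 (1974) 54–60.

[6] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards* 49 (1952) 263–265.

[7] N. Karmarkar, "A new polynomial-time algorithm for linear programming," *Combinatorica* 4 (1984) 373–395.

[8] R. D. C. Monteiro, T. Tsuchiya and Y. Wang, "A simplified global convergence proof of the affine scaling algorithm," *Annals of Operations Research* 46–47 (1993) 443–482.

[9] D. P. O'Leary, "On bounds for scaled projections and pseudoinverses," *Linear Algebra and its Applications* 132 (1990) 115–117.

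[10] R. Saigal, "A simple proof of a primal affine scaling method," *Annals of Operations Research* 62 (1996) 303–324.

[11] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra and its Applications* 112 (1989) 189–193.

[12] P. Tseng and Z.-Q. Luo, "On the convergence of the affine-scaling algorithm," *Mathematical Programming* 56 (1992) 301–319.

[13] T. Tsuchiya, "Global convergence of the affine scaling methods for degenerate linear programming problems," *Mathematical Programming* 52 (1991) 377–404.

[14] T. Tsuchiya and M. Muramatsu, "Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems," *SIAM Journal on Optimization* 5 (1995) 525–551.

[15] R. J. Vanderbei and J. C. Lagarias, "I. I. Dikin's convergence result for the affine-scaling algorithm," *Contemporary Mathematics* 114 (1990) 109–119.

[16] R. J. Vanderbei, M. S. Meketon and B. A. Freedman, "A modification of Karmarkar's linear programming algorithm," *Algorithmica* 1 (1986) 395–407.
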